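# Adjacency and identifiability on order polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear order, weak order, interval order and semiorder polytopes are the prediction ranges of four random ordering models for paired comparisons. A distribution on orders is identified when no other distribution predicts the same probabilities. For linear orders and choices from all menus, Turansick (2022) characterizes the identified distributions, and Doignon and Saito (2022) recognize his condition as the pairwise adjacency of vertices. They also describe adjacency on flow polytopes that project onto the four order polytopes. We treat the order polytopes themselves. For each one, we determine the number of orders at which deciding identification passes from polynomial to coNP-complete. For interval orders and semiorders this number is two: vertex adjacency is coNP-complete, because every 3-SAT polytope occurs as a face. For linear orders and weak orders it is three, even when the three vertices are pairwise adjacent. By contrast, if choices from triples are also observed, identification of any fixed number of linear orders is decidable in polynomial time.

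## 1 Introduction

A random ordering model explains choice probabilities by a probability distribution on preference relations (Block and Marschak, 1960). Two questions arise for any such model. Which probabilities does it predict, and when do they determine the distribution?

Both questions are settled for linear orders when choices from all menus are observed. Falmagne (1978) describes the prediction range, called the Multiple Choice Polytope (MCP), and Fiorini (2004) shows that it is a flow polytope. Turansick (2022) characterizes the identified distributions. Doignon and Saito (2022) prove that his condition holds exactly when the orders in the support give pairwise adjacent vertices of the MCP. Identification can thus be checked quickly, two orders at a time.

Many experiments, however, use only paired comparisons. Their analysis rests on the linear order polytope (Regenwetter, Dana and Davis-Stober, 2011). When subjects may express indifference, it rests on the weak order polytope (Regenwetter and Davis-Stober, 2012), or on the interval order and semiorder polytopes (Müller and Schulz, 1995; Doignon and Rexhep, 2016). Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) obtain these four *order polytopes* as projections of flow polytopes, and Doignon and Saito characterize adjacency on those flow polytopes. Projections do not preserve adjacency, so their results do not tell which distributions are identified from paired comparisons.

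We determine the computational complexity of this question for each of the four polytopes and each bound on the number of orders in the support (Table 1). The input is a list of orders on a finite set of alternatives, and the predicted probabilities are exact.

| Model | 2 orders | at most $k$ orders, $k\ge3$ fixed |
|---|---|---|
| linear orders, all menus | polynomial (Turansick) | polynomial (Turansick) |
| linear orders, pairs and triples | polynomial (Theorem 7.1) | polynomial (Theorem 7.1) |
| linear orders, pairs | polynomial (Young) | coNP-complete (Theorem 5.1) |
| weak orders, pairs | polynomial (Corollary 6.3) | coNP-complete (Corollary 6.3) |
| interval orders, pairs | coNP-complete (Theorem 4.1) | coNP-complete |
| semiorders, pairs | coNP-complete (Theorem 4.1) | coNP-complete |

*Table 1: The complexity of deciding whether a distribution is identified. A single order is always identified.*

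Our main result is Theorem 5.1. Young (1978) gives an efficient test for the edges of the linear order polytope. We show that, unless P = NP, there is none for its triangular faces. In particular, no efficiently checkable analogue of Turansick's condition then exists for binary choice, even for a population of three types.

The closest earlier results concern pairs of vertices. Besides Young's work, Gurgel and Wakabayashi (1997) study adjacency on the weak order polytope, under the name of complete pre-order polytope. We claim no novelty for the case of two weak orders. Fiorini (2003) proves that nonadjacency is NP-complete on the partial order polytope, and relates the faces of that polytope to 3-SAT polytopes. His result does not cover interval orders or semiorders, whose axioms also constrain distant pairs of alternatives. In Sections 3 and 4 we follow his strategy of placing a hard polytope in a face, which goes back to Papadimitriou (1978), but with a different construction.

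That strategy cannot work unchanged for linear orders, since adjacency is easy on every face. The construction in Section 5 uses two orders to encode a planar formula, and the third to cancel comparisons that would otherwise restrict the solutions of the formula.

## 2 Basic Definitions and Results

### 2.1 Polytopes and identified distributions

Let $\mathcal P$ be a polytope in $\mathbb R^d$ whose vertices are $0$–$1$ points. A probability distribution on the vertices is *identified* if no other such distribution has the same mean.

**Lemma 2.1.** *A distribution with support $U$ is identified if and only if $U$ is the vertex set of a face of $\mathcal P$ that is a simplex.*

*Proof.* The mean lies in the relative interior of the smallest face $F$ including $U$. Every distribution with this mean is carried by $F$, and one of them gives positive weight to all vertices of $F$. Uniqueness therefore means that $U$ is the vertex set of $F$ and is affinely independent. ∎

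Identification thus depends only on the support, which we also call *identified*. Two vertices are *adjacent* exactly when they form an identified set. A set of vertices of a face is identified in the face if and only if it is identified in $\mathcal P$.

If the uniform distribution on $U$ is not identified, the polytope of all distributions with the same mean has a vertex different from it. Such a vertex has at most $d+1$ nonzero weights, each of polynomial bit size. Hence all problems in Table 1 belong to coNP.

### 2.2 Order polytopes

Let $\mathcal C$ be a set of $n$ alternatives. For an irreflexive relation $R$ on $\mathcal C$, we read $iRj$ as "$i$ precedes $j$". The *characteristic vector* $\chi^R$ has one coordinate $x(i,j)$ for each ordered pair of distinct alternatives. The relation $R$ is

- a *weak order* if it is asymmetric and $iRk$ implies $iRj$ or $jRk$;
- a *linear order* if it is a weak order in which any two distinct alternatives are comparable;
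- an *interval order* if $iRj$ and $kRl$ imply $iRl$ or $kRj$;
- a *semiorder* if it is an interval order and $iRj$, $jRk$ imply $iRl$ or $lRk$.

The convex hulls of the corresponding characteristic vectors are $\mathcal P^n_{\rm WO}$, $\mathcal P^n_{\rm LO}$, $\mathcal P^n_{\rm IO}$ and $\mathcal P^n_{\rm SO}$. The mean of a distribution lists the probabilities that $i$ precedes $j$.

**Theorem 2.2** (Young, 1978). *Two distinct linear orders give adjacent vertices of $\mathcal P^n_{\rm LO}$ if and only if the graph of the pairs on which they disagree has a unique transitive orientation, up to reversal.*

This condition can be tested in polynomial time (Golumbic, 1980).

### 2.3 Multiple choice

A distribution on linear orders also predicts, for $i\in S\subseteq\mathcal C$, the probability $p(i,S)$ that $i$ precedes all other alternatives in $S$.

Let $D$ be the network on the subsets of $\mathcal C$ with arcs $(T\setminus\{i\},T)$, for $i\in T$. A linear order $L$ corresponds to the $\varnothing$–$\mathcal C$ path whose arc for $i$ has head $\{i\}\cup\{j: iLj\}$. A distribution then gives a flow $z$ of value $1$, and every such flow arises in this way. We have

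$$p(i,S)=\sum_{T\supseteq S}z(T\setminus\{i\},T), \tag{1}$$

and these equations, taken over all $(i,S)$, determine $z$ (Fiorini, 2004).

**Theorem 2.3** (Turansick, 2022, in the form of Doignon and Saito, 2022). *A distribution on linear orders is determined by all the $p(i,S)$ if and only if any two orders in its support have the following property: for each common initial segment $S$, they agree on $S$ or on $\mathcal C\setminus S$.*

## 3 Faces of the Interval Order and Semiorder Polytopes

Split $\mathcal C$ into a set $X$ of *rows* and a set $Y$ of *columns*. A relation $R\subseteq X\times Y$ is a *biorder* if the sets $R(r)=\{u: rRu\}$, for $r\in X$, form a chain under inclusion. A relation included in $X\times Y$ is an interval order if and only if it is a biorder, and it is then a semiorder.

Setting all coordinates outside $X\times Y$ to zero therefore defines the same face of $\mathcal P^n_{\rm IO}$ and of $\mathcal P^n_{\rm SO}$. This face is the *biorder polytope* (Christophe, Doignon and Fiorini, 2004). It satisfies

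$$x(r,u)+x(r',v)-x(r,v)-x(r',u)\le 1. \tag{2}$$

Consider a formula $\psi$ in conjunctive normal form with three literals per clause, repetitions being allowed. Its *3-SAT polytope* is the convex hull of its satisfying assignments.

**Proposition 3.1.** *If $\psi$ has $a$ variables and $b$ clauses, its 3-SAT polytope is affinely isomorphic to a face of both $\mathcal P^n_{\rm IO}$ and $\mathcal P^n_{\rm SO}$, where $n=5a+9b$. The isomorphism is computable in polynomial time.*

*Proof.* Write the literals as $y_i$ and $1-y_i$. After negating its second literal, we may express each clause as

$$(w_1,w_2,w_3)\neq(0,1,0)$$

for three literals $w_1,w_2,w_3$.

The columns come in blocks: first a block $V_i=\{p_i,q_i\}$ for each variable, then a block $W=\{c_1,c_2,c_3,c_4\}$ for each clause. For a block $B$, let $B^<$ be the union of the earlier blocks. For $y\in\{0,1\}^a$, we define a relation $R_y$ by giving the set of columns of each row.

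- Each block $B$ has a *frame row*, with set $B^<$.
- Each variable has two rows $P_i$ and $Q_i$. The set of $P_i$ is $V_i^<$, with $p_i$ added if $y_i=1$. The set of $Q_i$ is $V_i^<$, with $q_i$ added if $y_i=0$.
- Each clause has three *literal rows* $r_1,r_2,r_3$. If $w_t=1$, the set of $r_t$ is $W^<\cup\{c_1,\dots,c_t\}$. If $w_t=0$, it is $V_i^<\cup\{q_i\}$ when $w_t$ is $y_i$, and $V_i^<\cup\{p_i\}$ when $w_t$ is $1-y_i$.
- Each clause has one more row $\rho$. Its set is $W^<\cup\{c_2\}$, with $c_1$ added if $w_1=1$ and $c_4$ added if $w_3=0$.

There are $2a+4b$ columns and $3a+5b$ rows. Every coordinate of $\chi^{R_y}$ is a constant or a literal, and $x(P_i,p_i)=y_i$. Hence $y\mapsto\chi^{R_y}$ extends to an injective affine map.

We first show that $R_y$ is a biorder exactly when $y$ satisfies $\psi$. Each row has a set $B^<\cup S$ with $S\subset B$, so it suffices to compare the sets $S$ within each block. In $V_i$, all nonempty ones are equal. In $W$, the literal rows contribute members of the chain $\{c_1\}\subset\{c_1,c_2\}\subset\{c_1,c_2,c_3\}$. Writing only indices, the cases are:

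| $(w_1,w_3)$ | from $\rho$ | from $r_1$ and $r_3$ |
|---|---|---|
| $(1,1)$ | $12$ | $1$, $123$ |
| $(0,1)$ | $2$ | $123$ |
| $(1,0)$ | $124$ | $1$ |
| $(0,0)$ | $24$ | none |

The row $r_2$ contributes $12$ when $w_2=1$. The only possible incomparable pair is $24$ and $12$, and it occurs exactly when the clause is violated.

It remains to show that these biorders are the vertices of a face. Fixing the constant coordinates defines a face $F_0$ of the biorder polytope. By (2), the following inequalities are valid on $F_0$.

1. $x(P_i,p_i)+x(Q_i,q_i)\le1$.
2. $x(P_i,p_i)\le x(r,p_i)$ if $r$ is a literal row for $y_i$, and $x(Q_i,q_i)\le x(r,q_i)$ if it is one for $1-y_i$. Use the two columns of $V_i$.
3. $x(r,v)\le x(r,u)$, where $u$ is the nonconstant column of the literal row $r$ in $V_i$, and $v$ is any other of its nonconstant columns. Use the frame row of the block of $v$.
4. $x(r_1,c_1)\le x(\rho,c_1)$. Use the columns $c_1,c_2$.
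5. $x(r_3,c_3)+x(\rho,c_4)\le1$. Use the columns $c_3,c_4$.

Every $\chi^{R_y}$ satisfies all of them with equality. Conversely, these equalities express every nonconstant coordinate as the required literal in the variables $y_i=x(P_i,p_i)$. They thus define a face of $F_0$ whose vertices are exactly the biorders $R_y$. ∎

**Remark 3.2.** Doignon and Saito observe that flow polytopes are *combinatorial*: two nonadjacent vertices always share their midpoint with another pair of vertices. This fails for the interval order and semiorder polytopes when $n$ is large enough. The three clauses "if two of $y_1,y_2,y_3$ equal $1$, so does the third" give a face with vertices $000,100,010,001,111$. The first and last vertices are nonadjacent, and no other pair has their midpoint.

## 4 Adjacency of Vertices on the Interval Order and Semiorder Polytopes

**Theorem 4.1.** *Deciding whether two interval orders give adjacent vertices of $\mathcal P^n_{\rm IO}$ is coNP-complete. The same holds for two semiorders and $\mathcal P^n_{\rm SO}$.*

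*Proof.* Given a finite set $I$ and a family of three-element subsets, it is NP-complete to decide whether $I$ has a two-coloring with no monochromatic member of the family (Lovász, 1973).

Let $E(u,v;w)$ be the condition "if $u=v$, then $w=u$", which is a conjunction of two clauses. Take variables $p$, $q$, and $y_i,y_i'$ for $i\in I$. Let $\psi$ consist of

$$E(p,q;y_i),\quad E(p,q;y_i'),\quad E(y_i,y_i';p),\quad E(y_i,y_i';q)\qquad(i\in I),$$

together with one condition $E(y_i,y_j;y_k')$ for each member $\{i,j,k\}$ of the family.

The solutions with $p=q$ are the constant assignments $\mathbf 0$ and $\mathbf 1$. If $p\ne q$, then $y_i'=1-y_i$ is forced, and the solutions correspond to the proper colorings. Moreover, the complement of a solution is a solution.

If there is no proper coloring, the 3-SAT polytope is the segment from $\mathbf 0$ to $\mathbf 1$. Otherwise a second complementary pair of solutions has the same midpoint, so $\mathbf 0$ and $\mathbf 1$ are nonadjacent. Proposition 3.1 carries this alternative over to both polytopes. ∎

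## 5 Triangles on the Linear Order Polytope

**Theorem 5.1.** *Deciding whether three linear orders form an identified set, that is, the vertex set of a face of $\mathcal P^n_{\rm LO}$, is coNP-complete.*

The proof occupies this section. We turn a formula into a layered planar diagram, and the diagram into three linear orders.

### 5.1 Diagrams

**Definition 5.2.** A *diagram* is a finite graph drawn without crossings, with its nodes on horizontal *levels* $0,1,\dots,H$. Each edge, called a *wire*, runs monotonically from a node on some level to a node on the next level. It is an *output* of the former node and an *input* of the latter.

A *solution* gives each wire $w$ a value $y_w\in\{0,1\}$, subject to one constraint at each node. There are four kinds of nodes; whenever $\ell$ and $m$ both occur, $\ell$ is to the left of $m$.

| Node | Inputs | Outputs | Constraint |
|---|---|---|---|
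| copy | any | any | all values are equal |
| and | $r$ | $\ell,m$ | $y_r\wedge y_m\Rightarrow y_\ell$ |
| or | $\ell,m$ | $r$ | $y_\ell\Rightarrow y_m\vee y_r$ |
| exclusion | $r$ | $m$ | $\neg(y_r\wedge y_m)$ |

Nodes of the last three kinds are *clause nodes*. No node is isolated. The rightmost nodes of the levels are copy nodes joined by a path of wires, the *spine*, and level $0$ has no other node.

A *planar monotone formula* has clauses of at most three literals, each clause being all positive or all negative. It comes with a plane drawing of its variable–clause incidence graph, with the variables on a horizontal line, the positive clauses above and the negative clauses below. Satisfiability of such formulas is NP-complete (de Berg and Khosravi, 2012).

**Lemma 5.3.** *From a planar monotone formula $\varphi$, one can build in polynomial time a diagram with the following properties.*

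(i) *If $\varphi$ is unsatisfiable, every solution is $0$ on the spine.*

(ii) *If $\varphi$ is satisfiable, there are solutions $y^1,\dots,y^J$ such that each wire has value $1$ in exactly one of them.*

*Proof.* Let $\xi_1,\dots,\xi_a$ be the variables of $\varphi$, from left to right. We first form a system $\Psi$ of constraints. It has variables $h_0,\dots,h_a$, and $f_i,c_i,c_i',t_i$ for $1\le i\le a$, subject to

$$h_{i-1}\Rightarrow c_i\vee c_i',\qquad h_{i-1}\wedge c_i\Rightarrow f_i,\qquad h_{i-1}\wedge c_i'\Rightarrow t_i,$$
$$f_i\wedge c_i\Rightarrow h_i,\qquad t_i\wedge c_i'\Rightarrow h_i.$$

For a positive clause on three distinct variables $\xi_i,\xi_j,\xi_k$, add a new variable $d$ and the constraints $f_i\wedge f_j\Rightarrow d$ and $\neg(d\wedge f_k)$. For a positive clause on two variables, add $\neg(f_i\wedge f_j)$. For one on a single variable, add $\neg(f_i\wedge h_i)$. Treat the negative clauses in the same way, with $t$ in place of $f$.

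If a solution of $\Psi$ has $h_0=1$, induction shows that $h_i=1$ and $f_i\vee t_i$ for all $i$. Declaring $\xi_i$ true exactly when $f_i=0$ then satisfies $\varphi$.

Conversely, take an assignment satisfying $\varphi$. Put all $h_i=1$. Put $c_i'=t_i=1$ and $c_i=f_i=0$ if $\xi_i$ is true, and the opposite values if it is false. Give each $d$ the value of the conjunction of its premises. This is a solution $y^1$ of $\Psi$. For each variable equal to $0$ in $y^1$, the assignment in which that variable alone equals $1$ is also a solution. Together with $y^1$, these solutions sum to $\mathbf 1$.

The incidence graph of $\Psi$ is planar, with $h_0$ on the outer face. To see this, replace $\xi_i$ by a vertical column $f_i,c_i,c_i',t_i$, with $h_{i-1}$ on its left and $h_i$ on its right. The five displayed constraints occupy triangles with disjoint interiors. The clauses of $\varphi$ reach $f_i$ from above and $t_i$ from below.

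Draw this graph with straight edges on a grid of polynomial size (de Fraysseix, Pach and Pollack, 1990). Add a vertical spine on the right, and join $h_0$ to it through the outer face. In a small disc around each constraint, reroute the incident edges so that they leave as Definition 5.2 requires. This is possible for either cyclic order of three edges, because two of the three variables play interchangeable roles. We may assume that no segment is horizontal.

Finally, draw a level through every node and every bend, and an initial level meeting only the spine. Make a copy node of every variable, and of every other point where a level meets an edge or the spine. The solutions of the resulting diagram are those of $\Psi$, and the spine carries the value of $h_0$. ∎

List the nodes level by level, and from left to right within each level. Because wires do not cross,

$$\text{the wires come in the same order whether sorted by their starts or by their ends,} \tag{3}$$

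where wires at the same node are read from left to right. This is the link between layered planar graphs and queues described by Heath and Rosenberg (1992).

### 5.2 The three linear orders

Fix a diagram. Append to the list of nodes one more copy node $\omega$, whose inputs are new objects called *guards*. There is one guard $\mu_j$ for each level $j\ge1$. There is also one guard for each exclusion node; it serves as an output $\ell$ of that node, which thereby takes the form of an and-node.

The alternatives are red or blue. The *red* alternatives are the wires and the guards. The *blue* alternatives form a sequence of blocks: first $\{e,e'\}$, then one block per node, in the order of the list. At each node, we associate a subset of the block with every input and output.

- A copy node with $d$ inputs and outputs in total has a block $\{g,s_1,\dots,s_{d+1}\}$. Its $i$-th output receives $\{g,s_1,\dots,s_i\}$, and its $i$-th input receives $\{s_1,\dots,s_i\}$. We use two orders of the block,
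$$\lambda_0=g\,s_1\cdots s_{d+1},\qquad \lambda_1=s_1\cdots s_{d+1}\,g.$$
- A clause node has a block $\{1,2,3,4,5\}$. Its $\ell$, $m$ and $r$ receive $\{1\}$, $\{1,2\}$ and $\{1,2,3,4\}$ respectively. We use three orders of the block,
$$\alpha=12345,\qquad\beta=41235,\qquad\gamma=13452.$$
The set of $\ell$ is an initial segment of $\alpha$ and $\gamma$ only. The set of $m$ is one of $\alpha$ only, and the set of $r$ is one of $\alpha$ and $\beta$ only.

Each red alternative $w$ has a *start set* $S_w$ and an *end set* $E_w$. The start set is the subset that $w$ receives as an output, together with all earlier blocks. The end set is defined likewise from its role as an input. The start set of $\mu_j$ is the union of all blocks before level $j$. All these sets are distinct, and $S_w\subset E_w$.

Let $y$ give a value $0$ or $1$ to each red alternative. We say that $w$ *sits* at its start if $y_w=0$, and at its end if $y_w=1$. Call $y$ *admissible* if it is constant around each copy node and, at each clause node,

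$$\text{if }\ell\text{ and }r\text{ sit at the node, then so does }m. \tag{4}$$

An assignment equal to $0$ on the guards is admissible exactly when it is a solution on the wires.

For an admissible $y$, define a linear order $M(y)$ as follows. List the blocks in sequence, beginning with $e\,e'$. Order a copy block by $\lambda_0$ or $\lambda_1$, according to the common value at its node. Order a clause block by

- $\alpha$, if $m$ sits at the node;
- $\beta$, if neither $m$ nor $\ell$ sits there;
- $\gamma$ otherwise, in which case $r$ does not sit there, by (4).

For each red $w$, the set $S_w$ (if $y_w=0$) or $E_w$ (if $y_w=1$) is now an initial segment of the blue alternatives. Insert $w$ right after it.

The constant assignments are admissible, and we set

$$L_1=M(\mathbf 0),\qquad L_2=M(\mathbf 1).$$

The order $L_3$ lists $e'$, then all red alternatives in the reverse of their order in $L_1$, then $e$, then the remaining blocks in sequence. It orders each clause block by $\gamma$. It orders a copy block by $\lambda_0$ if the node has an input, and by $\lambda_1$ otherwise.

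### 5.3 When the three orders are not identified

**Lemma 5.4.** *Suppose the diagram has solutions $y^1,\dots,y^J$ as in Lemma 5.3(ii). Then $\{L_1,L_2,L_3\}$ is not identified.*

*Proof.* Extend each $y^j$ by $0$ on the guards, and let $M_j=M(y^j)$. The assignment equal to $0$ on the wires and $1$ on the guards is also admissible; let $M_0$ be its order.

For $1\le j\le J$, obtain $N_j$ from $L_3$ by two changes. List the red alternatives in the reverse of their order in $M_j$. Use $\beta$ instead of $\gamma$ in each clause block where $M_j$ uses $\gamma$. We claim that

$$\chi^{M_0}+\sum_{j=1}^J\big(\chi^{M_j}+\chi^{N_j}\big)=\chi^{L_2}+J\big(\chi^{L_1}+\chi^{L_3}\big). \tag{5}$$

*A red and a blue alternative.* Among $M_0,\dots,M_J$, each red alternative sits once at its end and $J$ times at its start. Moreover, each $N_j$ agrees with $L_3$ on these pairs.

*Two red alternatives.* On the red alternatives, $N_j$ reverses $M_j$ and $L_3$ reverses $L_1$. Both $M_0$ and $L_2$ list the wires before the guards, and they list the guards in the same order. By (3), they also list the wires in the same order.

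*Two blue alternatives.* Only pairs within one block matter, and the first block is clear. A copy block is ordered by $\lambda_1$ in exactly one of $M_0,\dots,M_J$, and as in $L_3$ in every $N_j$. In a clause block, $\alpha$ occurs as often as $m$ sits at the node, hence equally often on both sides. The order $\gamma$ occurs once in each pair $M_j,N_j$ and never in $M_0$, hence $J$ times on both sides. So $\beta$ also occurs equally often.

This proves (5). Since $M_0\notin\{L_1,L_2,L_3\}$, dividing by $2J+1$ gives two different distributions with the same mean. ∎

### 5.4 When the three orders are identified

**Lemma 5.5.** *Suppose every solution of the diagram is $0$ on the spine. Then $\{L_1,L_2,L_3\}$ is identified.*

*Proof.* Take any distribution with mean $(\chi^{L_1}+\chi^{L_2}+\chi^{L_3})/3$. We consider only orders in its support, and write $u<v$ for the event that $u$ precedes $v$. We use two facts throughout. A comparison common to $L_1,L_2,L_3$ always holds. If one event implies another of the same probability, the two events coincide.

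*Step 1: the positions of the red alternatives.* For every red $w$, we always have $e'<w$. So $w<e$ implies $e'<e$, and both events have probability $1/3$. Call an order *idle* if $e'<e$, and *active* otherwise. In an idle order all red alternatives lie between $e'$ and $e$. In an active order they all follow $e$.

For $u\in S_w\setminus\{e,e'\}$, the event $u<w$ implies $e<w$, and both have probability $2/3$. Hence all of $S_w$ precedes $w$ in every active order. No blue alternative outside $E_w$ ever precedes $w$.

For $u\in E_w\setminus S_w$, the event $u<w$ has probability $1/3$. If $u$ and $v$ are two such alternatives and $u$ is in an earlier block, then $v<w$ implies $u<w$. Since $E_w\setminus S_w$ meets at least two blocks, all these events coincide.

Thus, in an active order, the set of blue predecessors of $w$ is $S_w$ or $E_w$. We write $y_w=0$ or $y_w=1$ accordingly. Each of these two events has probability $1/3$.

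*Step 2: copy nodes.* The $s_i$ always come in their natural order. The event $s_{d+1}<g$ implies $s_1<g$ and has the same probability. So the block is ordered by $\lambda_0$ or $\lambda_1$.

Suppose the node has an input. Then $\lambda_1$ has probability $1/3$. For each input $w$, the event $y_w=1$ implies $\lambda_1$, and so coincides with it. In particular, $\lambda_1$ occurs only in active orders. For each output $w$, the order $\lambda_1$ excludes $y_w=0$, so it coincides with $y_w=1$.

If the node has no input, then $\lambda_0$ has probability $1/3$. It coincides with the event $y_w=0$ for each output $w$.

In both cases, in an active order $y$ is constant around the node and determines the order of the block. In an idle order the block is ordered as in $L_3$. We denote by $\kappa$ the common value of the guards, which are the inputs of $\omega$.

*Step 3: clause nodes.* In a clause block we always have $1<2$, $1<3<5$ and $4<5$. The event $4<1$ implies $4<3$, and the event $5<2$ implies $3<2$. All four have probability $1/3$, so both implications are equivalences.

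The event $4<2$ has probability $2/3$, and it implies $4<3$ or $3<2$. These last two events are therefore disjoint. If $4<3$, the block is ordered by $\beta$. If $3<2$, it is ordered by $\gamma$. Otherwise it is ordered by $\alpha$. Each case has probability $1/3$.

The event that $m$ sits at the node has probability $1/3$ and implies $\alpha$, so it coincides with $\alpha$. If $\ell$ and $r$ both sit at the node, the block must be ordered by $\alpha$. This proves (4), so $y$ is admissible in every active order.

*Step 4: every wire has the value $\kappa$.* If $\kappa=0$, the values of the wires form a solution, so they vanish on the spine. Comparing probabilities, we find that every spine wire has the value $\kappa$ in every active order. By Step 2, so does every output of a spine node.

Let $w$ be any other wire. It starts at some level $j\ge1$, at a node other than the rightmost one. Let $v$ be the spine wire from level $j-1$ to level $j$. The orders $L_1,L_2,L_3$ rank $v,\mu_j,w$ respectively as

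$$v\,\mu_j\,w,\qquad v\,w\,\mu_j,\qquad w\,\mu_j\,v .$$

Since $y_v=\kappa$, we have $v<\mu_j$ in every active order. This accounts for the whole probability $2/3$ of that event, so $\mu_j<v$ in every idle order.

When $\kappa=0$, we have $\mu_j<w$ wherever $w$ sits. This accounts for the whole probability $1/3$ of that event, so $w<\mu_j$ in every idle order.

By transitivity, $w<v$ in every idle order. As $w<v$ has probability $1/3$, it follows that $v<w$ in every active order.

Now, when $\kappa=1$, the wire $v$ sits in the last block of level $j$, so $w$ cannot sit at its start. Hence $\kappa=1$ implies $y_w=1$, and the two events coincide.

*Step 5: conclusion.* An active order has $y=\mathbf 0$ or $y=\mathbf 1$, each with probability $1/3$. At a clause node, $m$ sits there in one of these two cases, and the block is then ordered by $\alpha$. In the other case $r$ sits there and $m$ does not, so the block is ordered by $\beta$.

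With Step 2, this determines the order of the blue alternatives. As the start and end sets are distinct, it also determines the positions of the red ones. The active orders are therefore $L_1$ and $L_2$, each with probability $1/3$. The remaining orders have conditional mean $\chi^{L_3}$, so they all equal $L_3$. ∎

*Proof of Theorem 5.1.* Given a planar monotone formula, Lemma 5.3 and Subsection 5.2 produce three linear orders in polynomial time. By Lemmas 5.4 and 5.5, they are identified if and only if the formula is unsatisfiable. Membership in coNP was noted in Subsection 2.1. ∎

## 6 Consequences for the Weak Order Polytope

The linear order polytope is the face of the weak order polytope on which $x(i,j)+x(j,i)=1$ for all pairs. There is a converse.

**Proposition 6.1.** *The polytope $\mathcal P^n_{\rm WO}$ is affinely isomorphic to a face of $\mathcal P^{3n}_{\rm LO}$.*

*Proof.* Let $\mathcal C=\{1,\dots,n\}$, and take three copies $i_1,i_2,i_3$ of each alternative $i$. From a weak order $R$, form a linear order $\widehat R$ of the copies by listing the indifference classes in turn. Within a class, list all first copies, then all second copies, then all third copies, each group by increasing $i$.

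For $i<j$, the vector of $\widehat R$ satisfies

$$x(i_s,j_t)=\begin{cases}1-\chi^R(j,i)&\text{if }s\le t,\\ \chi^R(i,j)&\text{if }s>t.\end{cases} \tag{6}$$

So $\chi^R\mapsto\chi^{\widehat R}$ extends to an injective affine map.

Consider the face of $\mathcal P^{3n}_{\rm LO}$ on which $i_1,i_2,i_3$ come in this order for every $i$. On it, $x(i_s,j_t)$ is nonincreasing in $s$ and nondecreasing in $t$. For $i<j$, impose equality between neighboring index pairs that both satisfy $s\le t$, or both satisfy $s>t$. This defines a smaller face $F$, which contains every $\chi^{\widehat R}$. On $F$, the coordinate $x(i_s,j_t)$ is constant on each of the two sets of index pairs.

Take a vertex of $F$, and declare $iRj$ when $i_3$ precedes $j_1$. Then $R$ is asymmetric and (6) holds. In particular, for any distinct $i,j$ and any $s<t$, the copy $i_s$ precedes $j_t$ unless $jRi$.

Suppose that neither $iRj$ nor $jRk$ holds, with $i,j,k$ distinct. Then $k_1$ precedes $j_2$, which precedes $i_3$. So $iRk$ fails. Hence $R$ is a weak order, and the vertex is $\chi^{\widehat R}$. ∎

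**Example 6.2.** On three alternatives, let $R_i$ put $i$ first and tie the other two. The vertices for $R_1$ and $R_2$ are adjacent. Indeed, on the face $x(3,1)=x(3,2)=0$, the inequalities

$$x(1,2)+x(2,1)\le1,\qquad x(1,2)\le x(1,3),\qquad x(2,1)\le x(2,3)$$

are valid, and only these two vertices make all three tight. By symmetry, $R_1,R_2,R_3$ are pairwise adjacent. Yet their vectors have the same sum as those of the three reversed weak orders, so they are not identified. Proposition 6.1 gives three linear orders with the same properties.

**Corollary 6.3.** *On both $\mathcal P^n_{\rm LO}$ and $\mathcal P^n_{\rm WO}$, identification of two vertices is decidable in polynomial time. Identification of three vertices is coNP-complete, even if they are required to be pairwise adjacent.*

*Proof.* The first assertion follows from Theorem 2.2 and Proposition 6.1. For the second, take an instance from Theorem 5.1 and test its three pairs for adjacency. If one pair is nonadjacent, the instance is not identified, and we replace it by the three linear orders of Example 6.2. Finally, $\mathcal P^n_{\rm LO}$ is a face of $\mathcal P^n_{\rm WO}$. ∎

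## 7 Identifiability from Pairs and Triples

For a fixed number of linear orders, the hardness in Theorem 5.1 disappears once menus of size three are added. The data then confine every competing distribution to a small flow polytope.

**Theorem 7.1.** *Given $k$ linear orders on $n$ alternatives, one can decide in time polynomial in $n$ and $2^k$ whether a distribution with this support is determined, among all distributions on linear orders, by the probabilities $p(i,S)$ with $|S|\le3$.*

*Proof.* By Lemma 2.1, we may take the uniform distribution on the given orders $L_1,\dots,L_k$. For an alternative $i$ and a linear order $L$, let $v_i(L)$ be the $0$–$1$ vector of the set $\{j:iLj\}$. The probabilities $p(i,\{i,j\})$ and $p(i,\{i,j,l\})$ are the first and second moments of $v_i$.

Let $A_i$ be the affine hull of $v_i(L_1),\dots,v_i(L_k)$. If an affine function vanishes on $A_i$, its square has mean zero under every distribution with the same data. Hence $v_i(L)\in A_i$ for every order $L$ in the support of such a distribution.

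The space $A_i$ projects injectively onto some set of at most $k-1$ coordinates. It therefore contains at most $2^{k-1}$ points with $0$–$1$ coordinates, and we can list them. Each such point specifies an arc of the network $D$ of Subsection 2.3. Let $D'$ be the subnetwork formed by these arcs, at most $n2^{k-1}$ in number.

Let $Q$ be the polytope of flows of value $1$ in $D'$ that satisfy (1) for all $|S|\le3$. It consists exactly of the flows of the distributions with the given data. Our distribution is thus determined by the data if and only if $Q$ is a single point and no other distribution has the same flow. The first condition is tested by minimizing and maximizing each coordinate over $Q$. The second is the condition of Theorem 2.3. ∎
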